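\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Almost Sure STL Control of Bracket-Generating Systems under Nondegenerate White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

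\begin{document}
\maketitle

\begin{abstract}
This paper considers signal temporal logic (STL) tasks for nonholonomic systems with known smooth input vector fields, unconstrained inputs, unknown drift, bounded disturbances and white noise. A memoryless control law is given in closed form for any conjunction of smooth specifications whose active constraints can be increased together along the input fields and their Lie brackets up to a fixed length. If the white noise is nondegenerate, the law meets all specifications with probability one from every initial state with positive margin. The guarantee lasts until the state escapes to infinity, and hence for all time if the specifications keep it bounded. If the white noise is degenerate or absent, the same holds for each open-loop disturbance from almost every such state. For bracket-generating systems with nondegenerate noise, we also determine the largest domain from which an arbitrary open, bounded, time-varying constraint can be met almost surely.
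\end{abstract}

\section{Introduction}

Signal temporal logic (STL) expresses timed tasks, such as reaching a goal by a deadline while staying clear of obstacles, in terms of the state signal \cite{maler}. A computationally light way to enforce such a task is to prescribe lower bounds for the robustness of its subformulas and to feed back the gradient of the robustness \cite{lindemann17}; see also \cite{mehdifar}. This requires the input to act on the robustness whenever a bound is about to be reached. Nonholonomic systems generally lack this property. For instance, a unicycle that is parallel to a wall has no instantaneous control over its distance from it.

Varnai and Dimarogonas \cite{varnai} address this for unicycle-type systems by adding a task that keeps the state away from such singular configurations. Their main result \cite[Theorem~3]{varnai} gives local satisfaction of one specification and of the added task, under bounded noise, from states that meet both. It does not cover white noise, states near a singular configuration, or specifications whose regions of interest overlap. Other approaches use a look-ahead point for the unicycle \cite{lindemann20}, or dynamic and oscillating feedback for stabilization \cite{morin,grushkovskaya}. For continuous static feedback, there are topological obstructions to strict invariance and to strict control barrier functions \cite{kvalheim,desa}.

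White noise adds a further difficulty. Planning for stochastic systems under STL tasks is studied in \cite{ma}. Safety with probability one can be obtained from reciprocal barrier functions \cite{clark,nishimura}, whereas the usual zeroing condition does not suffice \cite{so}. It can also be obtained from Doob's $h$-transform when the resulting drift lies in the range of the input matrix \cite{wang,deangelis}. The standard forms of both methods break down at boundary points where the noise acts on the constraint and the input does not (Example~\ref{ex:integrator}). We know of no earlier almost sure guarantee for general nonholonomic systems with such points.

The contributions are as follows. First, we give a criterion for safety which is robust to unknown drift, disturbance and diffusion (Theorem~\ref{th:framework}). Second, we meet this criterion by a closed-form law, for any number of overlapping smooth specifications that satisfy a bracket condition of any length (Theorem~\ref{th:main}, the main result). No auxiliary task, controller state or oscillating signal is used. The guarantee holds from every strictly feasible state if the white noise is nondegenerate. Otherwise it holds from almost every such state for each open-loop disturbance. The setting of \cite[Theorem~3]{varnai}, with smooth data and positive initial margins, is the case of length one, in which there are no exceptional states. Third, for bracket-generating systems with nondegenerate noise, we identify the largest domain from which an open constraint with bounded sections can be met, and show that a weighted average of elementary controllers attains it (Theorem~\ref{th:domain}). All of these laws are unbounded near the constraints, which cannot be avoided under nondegenerate noise.

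The method builds on Rantzer's density functions and their convexity in the pair of density and flux \cite{rantzer}. These have been applied to safety \cite{prajna,moyalan} and to stochastic stability \cite{vanhandel}. It is also known that a bracket-generating system can reproduce a prescribed evolution of a density, by solving a subelliptic equation \cite{khesin,elamvazhuthi}. That construction is for known driftless dynamics, and \cite{elamvazhuthi} assumes a boundary without singular points. We use a differential right inverse of the divergence instead, in the spirit of \cite[Sec.~2.3.8]{gromov}.

Section~\ref{sec:prelim} describes the tasks and systems. Section~\ref{sec:framework} proves the criterion, and Section~\ref{sec:extension} constructs the control law. Section~\ref{sec:combining} combines controllers and treats a unicycle task, and Section~\ref{sec:conclusions} concludes.

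\section{Preliminaries}\label{sec:prelim}

\subsection{Signal temporal logic (STL)}

STL formulas are built from predicates $\pi(x)\ge0$, with $\pi$ continuous, using negation, conjunction and the until operator over bounded intervals. The spatial robustness $\rho^\phi(x,t)$ of a signal $x(\cdot)$ is defined recursively \cite{donze}. It equals $\pi(x(t))$ for a predicate, changes sign under negation, and is the minimum for a conjunction. For $\phi_1\,\mathcal U_{[a,b]}\,\phi_2$ it equals
\[
\sup_{s\in[t+a,t+b]}\min\Big(\rho^{\phi_2}(x,s),\inf_{s'\in[t,s]}\rho^{\phi_1}(x,s')\Big).
\]
Positive robustness implies satisfaction.

As in \cite{lindemann17,varnai}, we mostly work with tasks that have been reduced to specifications $\rho^{\psi_i}(x(t))>\gamma_i(t)$, $i=1,\dots,M$, for non-temporal formulas $\psi_i$. Given curves $\Gamma_i>\gamma_i$ above which no control is wanted, the \emph{margins} are
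\begin{equation}\label{eq:margins}
h_i(x,t)=\frac{\rho^{\psi_i}(x)-\gamma_i(t)}{\Gamma_i(t)-\gamma_i(t)} .
\end{equation}
General formulas are treated in Corollary~\ref{cor:stl}.

\subsection{System description}

Let $\cS=\R^n\times[0,\infty)$. Open sets and boundaries are taken relative to $\cS$. For $\Omega\subset\cS$ we write $\Omega_t=\{x:(x,t)\in\Omega\}$, and we say that $\Omega$ has \emph{bounded sections} if $\Omega\cap\{t\le T\}$ is bounded for every $T$. Smooth means $C^\infty$, and $\nabla$ and $\dv$ act on $x$. The positive constants $c,C$ may change from line to line. Some coordinates of $x$ may be angles. They are then ignored in conditions such as $|x|<R$, local balls are given radius less than one, and the proofs are unchanged.

We consider the It\^o equation
\begin{equation}\label{eq:system}
dx_t=\big(f(x_t,t)+g(x_t)u+w_t\big)\,dt+\sigma(x_t)\,dB_t
\end{equation}
with input $u\in\R^m$ and a standard Brownian motion $B$, and we put $a=\sigma\sigma\tp$. The model of \cite{varnai} has $\sigma=0$.

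\begin{assumption}[General assumptions]\label{as:general}
(i) The columns $g_1,\dots,g_m$ of $g$ are smooth, and $\sigma$ is $C^2$. (ii) The drift $f$ is Borel, and on each bounded subset of $\cS$ it is bounded and Lipschitz in $x$. (iii) The disturbance $w$ is progressively measurable and is bounded by a constant on each bounded time interval.
\end{assumption}

The controller knows $g$. It knows neither $f$, $w$, $\sigma$ nor any bounds on them. The noise is \emph{nondegenerate} if $a(x)$ is positive definite for all $x$. The disturbance is \emph{open-loop} if it is a deterministic function of time; in general it may react to the past of the state. We write $\Prob_{x,s}$ and $\E_{x,s}$ for a start from $x$ at time $s$. Besides It\^o's formula and Girsanov's theorem \cite{karatzas}, we use two standard results.

\begin{lemma}[Feynman--Kac formula, {\cite[Ch.~2, Sec.~9]{krylov}}]\label{lem:fk}
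Let $b$, $\Sigma$, $\ell\ge0$ on $\cS$ and $\varphi$ on $\R^n$ be smooth with compact support, and let $dy=b\,dt+\Sigma\,dB$. The matrix $\Sigma$ may be degenerate. For $0\le s\le t$, the function
\[
\Psi(x,s)=\E_{x,s}\Big[\varphi(y_t)\,e^{-\int_s^t\ell(y_{s'},s')\,ds'}\Big]
\]
has continuous derivatives $\partial_s\Psi$, $\nabla\Psi$, $\nabla^2\Psi$, and
\[
\partial_s\Psi+b\cdot\nabla\Psi+\tfrac12\tr(\Sigma\Sigma\tp\nabla^2\Psi)=\ell\Psi .
\]
\end{lemma}

\begin{lemma}[Krylov's estimate, {\cite[Ch.~2, Sec.~2]{krylov}}]\label{lem:krylov}
Let an It\^o process start from $x_0$ at time $t_0$, and let $\nu$ be the first time at which $|x_t-x_0|=\delta$ or $t=t_0+\delta$. Suppose that before $\nu$ its coefficients are bounded and its diffusion matrix is uniformly positive definite. Then there is a constant $C$ such that, for all Borel $F\ge0$ on $Z=\{|x-x_0|\le\delta\}\times[t_0,t_0+\delta]$,
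\[
\E\int_{t_0}^{\nu}F(x_t,t)\,dt\le C\|F\|_{L^{n+1}(Z)} .
\]
\end{lemma}

\section{Density-based STL control framework}\label{sec:framework}

Let $\Omega\subset\cS$ be open and let $u(x,t)$ be smooth on $\Omega$. From each point of $\Omega$, the closed loop has a unique solution up to its \emph{lifetime} $\zeta$, the time by which $(x_t,t)$ has left every compact subset of $\Omega$.

\begin{definition}[Safety]\label{def:safe}
The law $u$ is \emph{safe} from $(x_0,t_0)\in\Omega$ if the failure event
\[
\Big\{\zeta<\infty,\ \sup_{t_0\le t<\zeta}|x_t|<\infty\Big\}
\]
has probability zero.
\end{definition}

Under a safe law, the solution can end only by escaping to infinity. If $\Omega$ has bounded sections, safety means that almost surely the solution exists and stays in $\Omega$ for all $t\ge t_0$.

A barrier argument asks for the control to point inward at every point near the boundary. We ask instead that it carry mass away from the boundary faster than the perturbations can bring mass there. Write $N(p)=|\nabla p|+|\nabla^2p|$.

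\begin{definition}[Certificate]\label{def:cert}
Smooth functions $p:\Omega\to(0,\infty)$ and $J:\Omega\to\R^m$ form a \emph{certificate} on $\Omega$ if the following two conditions hold.

(C1) For every $\Lambda>0$ and every compact $Q\subset\cS$ there is a constant $C$ such that
\[
\partial_tp+\dv(gJ)\ge\Lambda N(p)-Cp\quad\text{on }\Omega\cap Q .
\]

(C2) There is a smooth $H:\Omega\to[0,\infty)$ such that, for every compact $Q\subset\cS$, all sets $\{H\le\lambda\}\cap Q$ are compact and
\[
\int_{\Omega\cap Q}\Big[p\big(|\partial_tH|+N(H)\big)+|J|\,|\nabla H|\Big]dx\,dt<\infty .
\]
\end{definition}

\subsection{General control law design}

Given a certificate, we apply
\begin{equation}\label{eq:general}
u=J/p .
\end{equation}
For the analysis, fix $R,T>0$ and let $Q=\{|x|\le R\}\times[0,T]$. For a start at time $t_0<T$, define
\begin{align*}
\tau&=\min\big(\zeta,\ T,\ \inf\{t\ge t_0:|x_t|\ge R\}\big),\\
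A_\lambda&=\{H(x_t,t)\ge\lambda\text{ for some }t\in[t_0,\tau)\}.
\end{align*}
A failure with $\zeta<T$ and $\sup|x_t|<R$ belongs to every $A_\lambda$, because $\{H\le\lambda\}\cap Q$ is compact. Safety therefore follows if $\bigcap_\lambda A_\lambda$ has probability zero for all integers $R$ and $T$.

The first step is to show that $p$ dominates the closed-loop density.

\begin{lemma}\label{lem:density}
Let Assumption~\ref{as:general} and (C1) hold, and let $w$ be open-loop. There is a constant $C$ such that, for all $0\le t_0\le t<T$ and all Borel $\varphi\ge0$,
\begin{multline}\label{eq:density}
\int_{\Omega_{t_0}}\E_{x,t_0}\big[\varphi(x_t);\,t<\tau\big]\,p(x,t_0)\,dx\\
\le e^{CT}\int_{\Omega_t}\varphi(x)\,p(x,t)\,dx .
\end{multline}
\end{lemma}

\begin{proof}
Absorb $w$ into $f$, and let $\Omega'=\Omega\cap(\{|x|<R\}\times[0,T))$. Both sides of \eqref{eq:density} integrate $\varphi$ against a measure, and the measure on the left is carried by $\Omega'_t$. We may thus assume that $\varphi$ is smooth with compact support in $\Omega'_t$.

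Let $U\supset\supp\varphi\times\{t\}$ be open with compact closure in $\Omega'$. Let $G$ be the event that the graph of the path over $[t_0,t]$ lies in $U$. As $U$ increases to $\Omega'$, this event increases to $\{t<\tau\}$. Choose smooth $\chi_0,\chi_1:\cS\to[0,1]$ with compact support in $\Omega'$, such that $\chi_0=1$ on $U$ and $\chi_1=1$ near $\supp\chi_0$. Put
\[
b=\chi_1(f+gu),\qquad \Sigma=\chi_1\sigma,\qquad q=\chi_1p+1-\chi_1,
\]
and let $dy=b\,dt+\Sigma\,dB$. The processes $x$ and $y$ agree until they leave $U$. It is therefore enough to prove
\begin{equation}\label{eq:localized}
\int\E_{x,t_0}[\varphi(y_t);G]\,p(x,t_0)\,dx\le e^{CT}\!\int\varphi\,p(\cdot,t)\,dx
\end{equation}
with $C$ independent of $U$, $\varphi$, $t_0$ and $t$.

Suppose first that $f$ and $\sigma$ are smooth, and set
\[
\cK q=\partial_tq+\dv(bq)-\tfrac12\sum_{i,j}\partial_i\partial_j\big((\Sigma\Sigma\tp)_{ij}\,q\big).
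\]
On $\Omega\cap Q$ we have
\[
\Big|\dv(fp)-\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}p)\Big|\le\Lambda\big(p+N(p)\big),
\]
where $\Lambda$ depends only on bounds for $f$, $\nabla f$ and the $C^2$ norm of $\sigma$ on $Q$. Near $\supp\chi_0$ we have $q=p$ and $bq=fp+gJ$. Hence (C1) gives $\cK q\ge-Cq$ there, with $C$ depending only on $\Lambda$, $Q$ and the certificate. Moreover, $q$ is continuous and positive and $\cK q$ is continuous with compact support, so $\cK q\ge-C'q$ on $\cS$ for some $C'\ge0$. With $\ell=C'\chi_2(1-\chi_0)$, where $\chi_2\ge0$ is smooth, compactly supported and equal to one on $\supp\chi_1$, we obtain
\[
\cK q+\ell q\ge-Cq\quad\text{on }\cS .
\]

Take $\Psi\ge0$ from Lemma~\ref{lem:fk}. It vanishes for $|x|\ge R$, since $y$ does not move there. Integration by parts gives
\[
\frac{d}{ds}\int\Psi q\,dx=\int\Psi(\cK q+\ell q)\,dx\ge-C\int\Psi q\,dx .
\]
Thus $\int\Psi(\cdot,t_0)q(\cdot,t_0)\,dx\le e^{CT}\int\varphi\,q(\cdot,t)\,dx$. Since $\ell=0$ and $q=p$ on $U$, this implies \eqref{eq:localized}.

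In the general case, extend $f$ by zero to negative times and take mollifications $f^k$ and $\sigma^k$. They admit a common $\Lambda$, and hence a common $C$. They are uniformly bounded and uniformly Lipschitz in $x$ on $Q$, and they converge for all $x$ at almost every time. By Gronwall's inequality and dominated convergence, the corresponding processes satisfy $\E\sup_{[t_0,t]}|y^k-y|^2\to0$. As $U$ is open, $\varphi(y_t)1_G$ is a lower semicontinuous function of the path. Fatou's lemma now gives \eqref{eq:localized} for $y$.
\end{proof}

\begin{theorem}\label{th:framework}
Let Assumption~\ref{as:general} hold and let $(p,J)$ be a certificate on $\Omega$. Then the law \eqref{eq:general} has the following properties.

(i) If $w$ is open-loop, then for each $t_0$ it is safe from $(x_0,t_0)$ for Lebesgue almost every $x_0\in\Omega_{t_0}$.

(ii) If the noise is nondegenerate, then for every $w$ it is safe from every $(x_0,t_0)\in\Omega$. Moreover, $\Prob(A_\lambda)\le C\lambda^{-1/(4n+4)}$ with $C$ independent of $\lambda>0$.
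\end{theorem}

\begin{proof}
Write
\[
\cL H=\partial_tH+\nabla H\cdot(f+gu+w)+\tfrac12\tr(a\nabla^2H),
\]
and let $\tau_\lambda$ be the minimum of $\tau$ and the first time at which $H\ge\lambda$. Before $\tau_\lambda$ the path stays in the compact set $\{H\le\lambda\}\cap Q$. Since $H\ge0$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\lambda\,\Prob_{x,t_0}(A_\lambda)\le H(x,t_0)+\E_{x,t_0}\int_{t_0}^{\tau_\lambda}\cL H\,dt .
\end{equation}

(i) Let $Z\subset\Omega$ be compact. Multiply \eqref{eq:ito} by $p(x,t_0)$, integrate over $Z_{t_0}$, and apply Lemma~\ref{lem:density} with $\varphi=|\cL H(\cdot,t)|\,1_{\{|x|<R\}}$. The last term contributes at most $e^{CT}\int_{\Omega\cap Q}p\,|\cL H|$, which is finite by (C2). Since $p$ has a positive lower bound on $Z$,
\begin{equation}\label{eq:average}
\int_{Z_{t_0}}\Prob_{x,t_0}(A_\lambda)\,dx\le\frac C\lambda\qquad\text{for all }t_0<T .
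\end{equation}
Letting $\lambda\to\infty$ and using countably many $Z$, $R$ and $T$ proves (i).

(ii) We may assume $|x_0|<R$ and $t_0<T$. First let $w=0$, and put $F(x,t)=\Prob_{x,t}(A_\lambda)$. Take $Z$ and $\nu$ as in Lemma~\ref{lem:krylov}, with $\delta$ so small that $Z\subset\Omega'$. It suffices to consider $\lambda>\max_ZH$. The Markov property then gives
\[
\Prob(A_\lambda,\ t<\nu)=\E[F(x_t,t);\,t<\nu].
\]
Integrating in $t$ yields
\begin{equation}\label{eq:markov}
\E\big[(\nu-t_0)1_{A_\lambda}\big]=\E\int_{t_0}^\nu F(x_t,t)\,dt .
\end{equation}
By Lemma~\ref{lem:krylov}, the bound $F^{n+1}\le F$ and \eqref{eq:average}, the right side is at most $C\lambda^{-1/(n+1)}$. The coefficients are bounded on $Z$, so Doob's inequality gives $\Prob(\nu-t_0\le s)\le Cs$ for all $s>0$. Consequently,
\[
\Prob(A_\lambda)\le Cs+Cs^{-1}\lambda^{-1/(n+1)} .
\]
The choice $s=\lambda^{-1/(2n+2)}$ gives $\Prob(A_\lambda)\le C\lambda^{-1/(2n+2)}$.

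For general $w$, the process $\eta_t=1_{\{t<\tau\}}\sigma\tp(x_t)a^{-1}(x_t)w_t$ is bounded. Let $d\tilde\Prob=Y\,d\Prob$ with
\[
Y=\exp\Big(-\int_{t_0}^T\eta\cdot dB-\tfrac12\int_{t_0}^T|\eta|^2dt\Big).
\]
By Girsanov's theorem, under $\tilde\Prob$ the state solves the equation with $w=0$ up to time $\tau$. By uniqueness in law, the preceding bound applies to $\tilde\Prob(A_\lambda)$. The Cauchy--Schwarz inequality gives $\Prob(A_\lambda)^2\le\E[Y^{-1}]\,\tilde\Prob(A_\lambda)$, and $\E[Y^{-1}]$ is finite because $\eta$ is bounded. This proves the estimate and hence safety.
\end{proof}

\section{Extension to nonholonomic dynamics}\label{sec:extension}

We now construct certificates for systems whose input need not act on the constraints. The following example shows what has to be overcome.

\begin{example}[Nonholonomic integrator]\label{ex:integrator}
Let $g_1=(1,0,x_2)\tp$, $g_2=(0,1,-x_1)\tp$ and $f=w=0$, and consider the task $h=1-|x|^2>0$. No nonzero vertical vector lies in the range of $g$. For $\sigma=0$, it follows from \cite[Corollary~1]{desa} that the ball has no strict control barrier function.

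Now let $\sigma$ be the identity. On the vertical axis $\nabla h\tp g=0$, so $\cL(1/h)\ge4x_3^2/h^3$ for every input. The reciprocal barrier inequality $\cL(1/h)\le C/h$ therefore fails near the poles. The drift of the $h$-transform is $\nabla\log(\sin(\pi|x|)/|x|)$. On the axis, away from the origin, it is vertical and nonzero. The range condition of \cite{wang} thus fails as well.
\end{example}

\begin{problem}\label{pr:main}
Given smooth $h_1,\dots,h_M$ on $\cS$, such as \eqref{eq:margins} with smooth data, let
\[
\mu=\min_ih_i,\qquad\Omega=\{(x,t)\in\cS:\mu(x,t)>0\}.
\]
Find a safe law on $\Omega$ that is computed from $g$, the $h_i$ and their derivatives at the current point.
\end{problem}

\subsection{Controller design}

Vector fields act on functions by $X\varphi=\nabla\varphi\cdot X$, and $[X,Y]=XY-YX$. For a word $I$ in the letters $1,\dots,m$, with length $|I|$, define $g_I$ recursively by $g_{(i)}=g_i$ and $g_{(i,I)}=[g_i,g_I]$.

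\begin{assumption}[Bracket qualification]\label{as:bracket}
There is a finite set $\cI$ of words, of length at most $r$, with the following property. At each $(x,t)\in\partial\Omega$, some $\xi\in\operatorname{span}\{g_I(x):I\in\cI\}$ satisfies $\nabla h_i(x,t)\cdot\xi>0$ for every $i$ with $h_i(x,t)=0$.
\end{assumption}

This is the Mangasarian--Fromovitz condition with bracket directions admitted. A related inward pointing condition is used for open-loop trajectories in \cite{colombo}.

Let $D_I\varphi=\dv(\varphi g_I)$, and let $e_1,\dots,e_m$ be the standard basis of $\R^m$. Define operators $R_I$ from scalar functions to $\R^m$-valued functions by
\begin{equation}\label{eq:R}
\begin{aligned}
R_{(i)}\varphi&=\varphi\,e_i,\\
R_{(i,I)}\varphi&=(D_I\varphi)\,e_i-R_I(D_{(i)}\varphi).
\end{aligned}
\end{equation}
They replace a flux along a bracket by a flux along the input fields with the same divergence.

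\begin{lemma}\label{lem:R}
The operator $R_I$ is a linear differential operator of order at most $|I|-1$ with smooth coefficients, and
\[
\dv(g\,R_I\varphi)=\dv(\varphi g_I).
\]
\end{lemma}

\begin{proof}
Both claims are clear for $|I|=1$, and the order grows by at most one in each step of \eqref{eq:R}. We have $D_I=g_I+\dv g_I$ and $\dv[X,Y]=X(\dv Y)-Y(\dv X)$. Hence $D_{(i,I)}=D_{(i)}D_I-D_ID_{(i)}$. By induction,
\[
\dv(gR_{(i,I)}\varphi)=D_{(i)}D_I\varphi-D_ID_{(i)}\varphi=D_{(i,I)}\varphi .\qedhere
\]
\end{proof}

Fix any $\alpha>0$. Let $\beta:(0,\infty)\to[0,\infty)$ be smooth and nonincreasing, with $\beta(s)=s^{-\alpha}$ for $s\le1/2$ and $\beta(s)=0$ for $s\ge1$. On $\Omega$, put
\begin{equation}\label{eq:pJ}
\begin{aligned}
V&=\sum_{i=1}^M\beta(h_i),& W&=e^{-V},\\
p&=\frac{W}{1+V},& J&=\sum_{I\in\cI}R_I(g_IW).
\end{aligned}
\end{equation}
The law \eqref{eq:general} becomes
\begin{equation}\label{eq:law}
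u=(1+V)\,e^{V}\sum_{I\in\cI}R_I\big(g_Ie^{-V}\big).
\end{equation}
The exponentials cancel. What remains is a polynomial in $V$ and its spatial derivatives up to order $r$, with coefficients determined by $g$.

\begin{lemma}\label{lem:cert}
Under Assumptions~\ref{as:general} and \ref{as:bracket}, the pair $(p,J)$ in \eqref{eq:pJ} is a certificate on $\Omega$ with $H=e^{V/2}$.
\end{lemma}

\begin{proof}
Fix a compact $Q\subset\cS$. For every $\varepsilon>0$ the set $Q\cap\{\mu\ge\varepsilon\}$ is compact in $\Omega$. Conditions (C1) and (C2) therefore only need checking where $\mu$ is small.

Let $\partial^k$ denote any derivative of order $k$ in $(x,t)$. On $Q\cap\{0<\mu\le1/2\}$, the chain rule gives
\begin{equation}\label{eq:Vbounds}
V\ge\mu^{-\alpha},\qquad|\partial^kV|\le C_k\,\mu^{-\alpha-k}.
\end{equation}
Each of $W$, $p$ and $H$ has the form $\Phi(V)$ with $|\Phi^{(j)}|\le C_j\Phi$ on $[0,\infty)$. Hence
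\begin{equation}\label{eq:Wbounds}
\frac{|\partial^kW|}{W}+\frac{|\partial^kp|}{p}+\frac{|\partial^kH|}{H}\le C_k\,\mu^{-k(\alpha+1)} .
\end{equation}

We claim that, on $\Omega\cap Q$ and for $\mu$ small enough,
\begin{equation}\label{eq:coercive}
\sum_{I\in\cI}(g_IV)^2\ge c\,\mu^{-2\alpha-2}.
\end{equation}
Otherwise there is a sequence of points along which $\mu\to0$ and $\mu^{\alpha+1}g_IV\to0$ for all $I\in\cI$. Write
\[
-\mu^{\alpha+1}\nabla V=\sum_i\lambda_i\nabla h_i,\qquad\lambda_i=-\mu^{\alpha+1}\beta'(h_i).
\]
The $\lambda_i$ are nonnegative and bounded, and one of them equals $\alpha$. Along a subsequence, the points converge to a point of $\partial\Omega$ and the $\lambda_i$ converge. The limits of the $\lambda_i$ are not all zero, and they vanish for those $i$ with $h_i>0$ at the limit point. At that point $\sum_i\lambda_i\nabla h_i$ is orthogonal to every $g_I$, and hence to the vector $\xi$ of Assumption~\ref{as:bracket}. But $\sum_i\lambda_i\nabla h_i\cdot\xi>0$. This contradiction proves \eqref{eq:coercive}.

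By Lemma~\ref{lem:R},
\[
\dv(gJ)=W\sum_{I\in\cI}\Big[(g_IV)^2-g_I(g_IV)-(\dv g_I)\,g_IV\Big].
\]
The last two terms in the bracket are $O(\mu^{-\alpha-2})$. Using \eqref{eq:coercive} and $W=(1+V)p\ge\mu^{-\alpha}p$, we obtain for small $\mu$
\[
\dv(gJ)\ge c\,W\mu^{-2\alpha-2}\ge c\,p\,\mu^{-3\alpha-2}.
\]
On the other hand, \eqref{eq:Wbounds} gives
\[
|\partial_tp|+\Lambda N(p)\le C(1+\Lambda)\,p\,\mu^{-2\alpha-2}.
\]
For each $\Lambda$, the first bound exceeds the second once $\mu$ is small enough. This proves (C1).

By Lemma~\ref{lem:R} and \eqref{eq:Wbounds},
\begin{equation}\label{eq:Jbounds}
|\partial^kJ|\le C_k\,W\mu^{-(r+k)(\alpha+1)},\qquad k\ge0 .
\end{equation}
The integrand in (C2) is thus at most $C\exp(-\mu^{-\alpha}/2)$ times a fixed power of $1/\mu$, and so it is bounded. Finally, $\mu$ has a positive lower bound on $\{H\le\lambda\}\cap Q$ by \eqref{eq:Vbounds}, so this set is compact.
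\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:general} and \ref{as:bracket} hold. The law \eqref{eq:law} is smooth on $\Omega$, vanishes where $\mu>1$, and satisfies
\begin{equation}\label{eq:growth}
|u|\le C\mu^{-r-(r+1)\alpha}
\end{equation}
on each bounded subset of $\Omega$. It is safe

(i) from every point of $\Omega$, for every disturbance, if the noise is nondegenerate;

(ii) from $(x_0,t_0)$ for each $t_0$ and almost every $x_0\in\Omega_{t_0}$, for any $\sigma$ including $\sigma=0$, if the disturbance is open-loop;

(iii) from every point of $\Omega$, for any $\sigma$ and every disturbance, if $r=1$.

If $\Omega$ has bounded sections, then in each of these cases the solution almost surely exists and meets all $M$ specifications for all $t\ge t_0$. In cases (i) and (iii) we then also have, for each $T>t_0$,
\begin{equation}\label{eq:tail}
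\Prob\Big(\min_{t_0\le t\le T}\mu(x_t,t)<\varepsilon\Big)\le Ce^{-c\,\varepsilon^{-\alpha}},\quad0<\varepsilon\le\tfrac12,
\end{equation}
with $c,C$ independent of $\varepsilon$, and $\max_{t_0\le t\le T}|u(x_t,t)|$ has finite moments of all orders.
\end{theorem}

\begin{proof}
On the open set $\{\mu>1\}$ we have $W=1$, and hence $u=0$. The bound \eqref{eq:growth} follows from $u=(1+V)J/W$, \eqref{eq:Vbounds} and \eqref{eq:Jbounds}. Statements (i) and (ii) follow from Lemma~\ref{lem:cert} and Theorem~\ref{th:framework}.

If $r=1$, then $gu=-(1+V)\sum_{I\in\cI}(g_IV)g_I$. By \eqref{eq:Vbounds}--\eqref{eq:coercive}, on $\Omega\cap Q$ and for small $\mu$,
\[
\frac{\cL H}{H}\le-\frac{1+V}{2}\sum_{I\in\cI}(g_IV)^2+C\mu^{-2\alpha-2}\le0 .
\]
Thus $\cL H$ is bounded above on $\Omega\cap Q$. Inequality \eqref{eq:ito}, which holds for every disturbance, gives $\Prob(A_\lambda)\le C/\lambda$. This proves (iii).

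Let $\Omega$ have bounded sections. Safety then gives $\zeta=\infty$ almost surely, and $\tau=T$ if $R$ is large. By \eqref{eq:Vbounds} and continuity, the event in \eqref{eq:tail} implies $A_\lambda$ with $\lambda=\exp(\varepsilon^{-\alpha}/2)$. The bounds on $\Prob(A_\lambda)$ give \eqref{eq:tail}. Together with \eqref{eq:growth}, this gives the moments.
\end{proof}

\begin{remark}[Relation to \cite{varnai}]\label{rem:source}
The systems of \cite[Problem~1]{varnai} have state $(x_1,x_2)$, input $(u_1,u_2)$, robustness $\rho(x_1)$ and
\[
g=\begin{bmatrix}g_{11}(x_2)&0\\ g_{21}(x)&g_{22}(x)\end{bmatrix},\qquad v\tp=\frac{\partial\rho}{\partial x_1}g_{11}.
\]
Suppose the data are smooth, and put $S=(\partial v/\partial x_2)g_{22}$. The two tasks of \cite[Theorem~3]{varnai} correspond to $h_1=\rho-\gamma$ and $h_2=|v|^2-v_{\min}^2$. Assumption~3 of that paper gives $S\tp v\ne0$ at the points of $\partial\Omega$ with $h_2=0$. The input $u_1=v$, $u_2=KS\tp v$ with $K$ large then increases all active margins. Assumption~\ref{as:bracket} thus holds with $r=1$, and (iii) recovers the guarantee for positive initial margins, now also under white noise.

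The added task can also be dropped. Let $X$ and $Y$ be the fields of the $j$th entry of $u_1$ and the $k$th entry of $u_2$. Then $Y\rho=0$ and $[Y,X]\rho=S_{jk}$. Hence Assumption~\ref{as:bracket} holds for $h_1$ alone, with $r=2$, if $S\ne0$ wherever $\rho=\gamma$ and $v=0$. Statements (i) and (ii) then apply on the whole set $\{\rho>\gamma\}$.
\end{remark}

\begin{example}[Nonholonomic integrator, continued]
In Example~\ref{ex:integrator} we have $[g_1,g_2]=(0,0,-2)\tp$, so Assumption~\ref{as:bracket} holds with $r=2$. The law \eqref{eq:law} does not depend on time. Under any nondegenerate noise, however weak, it keeps the state in the open ball almost surely, from every initial point and against every bounded disturbance. The obstruction of \cite{kvalheim,desa} therefore does not extend to almost sure invariance of the open set. Also, the range condition of \cite[Theorem~4]{wang} characterizes when the conditioned diffusion can be reproduced. The example shows that it is not necessary for invariance itself, although it is stated there in that form.
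\end{example}

\section{Combining controllers}\label{sec:combining}

Theorem~\ref{th:main} combines conjoined specifications by adding their terms in $V$. It does not cover disjunctions, nonsmooth predicates, or points at which Assumption~\ref{as:bracket} fails. For bracket-generating systems these can be handled by averaging elementary controllers. Weighted averages were proposed without a guarantee in \cite[Sec.~V]{varnai}. Here the weights are densities, following the convexity observation of \cite{rantzer}.

\subsection{Combining elementary controllers}

We call the system \emph{bracket generating} if, for some finite set $\cI$ of words, the vectors $g_I(x)$, $I\in\cI$, span $\R^n$ at every $x$. Let $\Omega\subset\cS$ now be any open set. Define $\cD$ as the set of points $(x_0,t_0)$ for which some continuous path $\xi:[t_0,\infty)\to\R^n$ with $\xi(t_0)=x_0$ has its graph in $\Omega$. This set does not depend on the dynamics.

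\begin{theorem}\label{th:domain}
Let Assumption~\ref{as:general} hold, let the system be bracket generating, and let $\Omega$ be open with bounded sections. From a point outside $\cD$, no control keeps the state in $\Omega$ for all time with positive probability. The set $\cD$ is open, and there is a smooth law on $\cD$, depending only on $g$ and $\Omega$, that almost surely keeps the state in $\cD$ for all time

(i) from every point of $\cD$, for every disturbance, if the noise is nondegenerate;

(ii) from almost every point of each section $\cD_{t_0}$, for any $\sigma$, if the disturbance is open-loop.
\end{theorem}

\begin{proof}
The first claim holds because solutions are continuous. By Theorem~\ref{th:framework}, it remains to show that $\cD$ is open and carries a certificate.

Let $(x_0,t_0)\in\cD$, and extend its path $\xi$ by the constant $x_0$ to $[0,t_0]$. For some real $s<t_0$, the graph of $\xi$ over $t\ge\max(s,0)$ lies in $\Omega$. Choose a smooth $\delta:[0,\infty)\to(0,1)$ such that, for these $t$, the distance from $(\xi(t),t)$ to $\cS\setminus\Omega$ exceeds $2\delta(t)$. Choose a smooth path $\bar\xi$ with $|\bar\xi-\xi|<\delta$. The open tube
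\[
\mathcal T=\{(x,t)\in\cS:\ t>s,\ |x-\bar\xi(t)|<\delta(t)\}
\]
contains $(x_0,t_0)$, and its closure lies in $\Omega$. The paths $\bar\xi(t)+\delta(t)e$ with $|e|\le1$ show that the closure lies in $\cD$. Hence $\cD$ is open and, unless it is empty, is the union of a sequence of such tubes $\mathcal T_k$, $k\ge1$.

Apply Lemma~\ref{lem:cert} to the single margin $1-|x-\bar\xi_k(t)|^2/\delta_k(t)^2$. Assumption~\ref{as:bracket} holds because the gradient of this margin is nonzero on its zero set. By \eqref{eq:Vbounds}, \eqref{eq:Wbounds} and \eqref{eq:Jbounds}, the resulting pair $(p_k,J_k)$ extends by zero to a smooth pair on $\cS$. Condition (C1) with $\Lambda=k$ provides a smooth function $C_k(t)\ge0$ such that
\[
\partial_tp_k+\dv(gJ_k)\ge kN(p_k)-C_k(t)\,p_k\quad\text{on }\cS .
\]
Let $\vartheta:\R\to[0,1]$ be smooth, nondecreasing, and zero exactly on $(-\infty,0]$. For constants $\epsilon_k>0$, set
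\[
\kappa_k(t)=\epsilon_k\,\vartheta(t-s_k)\exp\int_0^tC_k(t')\,dt'
\]
and $(\hat p_k,\hat J_k)=\kappa_k(p_k,J_k)$. Then $\hat p_k$ is positive exactly on $\mathcal T_k$. Since $\dot\kappa_k\ge C_k\kappa_k$,
\begin{equation}\label{eq:level}
\partial_t\hat p_k+\dv(g\hat J_k)\ge kN(\hat p_k).
\end{equation}
Since $\dot\kappa_k\ge0$, each pair $(\hat p_k,\hat J_k)$ also satisfies the inequality in (C1) for every $\Lambda$ and $Q$, with some constant $C_{k,\Lambda,Q}$.

Fix a smooth $H:\cD\to[0,\infty)$ with compact sublevel sets. Over any bounded closed time interval, the support of $(\hat p_k,\hat J_k)$ is compact in $\cD$, so its integral in (C2) is finite. Choose $\epsilon_k$ so small that, over $\{t\le k\}$, both this integral and the $C^k$ norm of $(\hat p_k,\hat J_k)$ are at most $2^{-k}$.

The sums $p=\sum_k\hat p_k$ and $J=\sum_k\hat J_k$ are then smooth, $p$ is positive on $\cD$, and (C2) holds. To verify (C1), use \eqref{eq:level} for $k\ge\Lambda$, and let $C$ bound the finitely many constants $C_{k,\Lambda,Q}$ with $k<\Lambda$. Summing over $k$ gives, on $\cD\cap Q$,
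\[
\partial_tp+\dv(gJ)\ge\Lambda\sum_kN(\hat p_k)-Cp\ge\Lambda N(p)-Cp .
\]
Thus $(p,J)$ is a certificate on $\cD$.
\end{proof}

The law obtained in this proof is the weighted average
\[
u=\frac{\sum_k\hat p_k\,u_k}{\sum_k\hat p_k},
\]
where $u_k$ is the law \eqref{eq:law} for the $k$th tube. For a given initial state one tube is enough. Encoding a formula by a tube is a known device (see, e.g., \cite{jagabathula}), and here it gives the following consequence of Theorem~\ref{th:main}.

\begin{corollary}\label{cor:stl}
Let Assumption~\ref{as:general} hold, let the system be bracket generating, and let the noise be nondegenerate. Let $\phi$ be any STL formula with continuous predicates and bounded time intervals. Some control achieves $\rho^\phi(x,0)>0$ almost surely from $x_0$ if and only if some continuous path $\xi$ with $\xi(0)=x_0$ has $\rho^\phi(\xi,0)>0$. In that case a law of the form \eqref{eq:law} with $M=1$ does so.
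\end{corollary}

\begin{proof}
Necessity holds because solutions are continuous. For sufficiency, note that $\rho^\phi(\cdot,0)$ is formed from values of finitely many predicates on some interval $[0,T]$ by sign changes, suprema and infima. It is thus continuous in the uniform norm on $[0,T]$. For some $\delta\in(0,1)$, it is positive on all paths within $2\delta$ of $\xi$. Take a smooth $\bar\xi$ with $|\bar\xi-\xi|<\delta$, and apply Theorem~\ref{th:main}(i) to $h_1=1-|x-\bar\xi(t)|^2/\delta^2$.
\end{proof}

\subsection{Practical considerations}

Since $f$, $w$ and $\sigma$ do not enter the design, the law \eqref{eq:law} can be added to the input of a learning algorithm. A locally Lipschitz nominal policy becomes part of $f$, and white exploration noise becomes part of $\sigma$. If the noise is nondegenerate and $\Omega$ has bounded sections, any bounded nonanticipating nominal input can be counted in $w$.

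Neither unbounded inputs nor a bracket condition can be dispensed with. Let the noise be nondegenerate and $f=w=0$. Let $O$ be a ball, and let $\varphi$ be smooth with $\nabla\varphi\ne0$ on its closure. Suppose that $\nabla\varphi\cdot gu$ stays bounded while the state is in $O$. For large $K$ we then have $\cL e^{K\varphi}\ge c>0$ in $O$, so the exit time from $O$ has finite mean by It\^o's formula. Taking a coordinate for $\varphi$ shows that no bounded input confines the state to $O$. If the brackets of all lengths have rank less than $n$ on a nonempty open set, the rank is constant on a smaller one. Frobenius' theorem then gives a ball and such a $\varphi$ with $\nabla\varphi\tp g=0$, and no input confines the state to that ball.

The results have some limits. They require smooth input fields and a positive initial margin, and Theorem~\ref{th:main} requires smooth margins. In contrast, \cite{varnai} admits Lipschitz gradients and zero margin. For $r\ge2$ and degenerate noise, nothing is claimed for disturbances that are not open-loop, and the exceptional null set depends on $f$, $w$ and $\sigma$. We do not claim that the exponent in \eqref{eq:growth} is optimal. The law of Theorem~\ref{th:domain} is an infinite series and need not vanish away from the constraints.

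\subsection{Case study}

Consider a unicycle with position $z\in\R^2$ and heading $\theta$. Let $e=(\cos\theta,\sin\theta)\tp$ and $e_\perp=(-\sin\theta,\cos\theta)\tp$. Then $g_1=(e,0)$, $g_2=\partial_\theta$ and $g_{(2,1)}=(e_\perp,0)$, and all three fields are divergence free. Let the margins depend on $(z,t)$ only, and take $\cI=\{(1),(2,1)\}$. Assumption~\ref{as:bracket} says that the planar gradients of the active margins lie in an open half-plane.

From \eqref{eq:R} and $\partial_\theta e_\perp=-e$ we get $J=(2\,e\cdot\nabla W,\ e\tp\nabla^2W e_\perp)$, with derivatives taken in $z$. The speed and the turn rate are therefore
\begin{equation}\label{eq:unicycle}
\begin{aligned}
u_1&=-2(1+V)\,e\cdot\nabla V,\\
u_2&=-\tfrac12u_1\,e_\perp\cdot\nabla V-(1+V)\,e\tp\nabla^2V e_\perp .
\end{aligned}
\end{equation}
For a single specification, the first term of $u_2$ turns in the same direction as the heuristic practical controller of \cite[Sec.~V-B]{varnai}. With the gains and the Hessian term in \eqref{eq:unicycle}, this steering rule has the guarantees of Theorem~\ref{th:main}.

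The null set in Theorem~\ref{th:main}(ii) does occur. For the wall $h_1=z_2$ and the heading $\theta=0$, both inputs in \eqref{eq:unicycle} vanish. If $f=0$ and $\sigma=0$, a constant disturbance then pushes the unicycle sideways into the wall. By Theorem~\ref{th:main}(i), any nondegenerate noise removes this failure.

Finally, consider the navigation task of \cite[Sec.~V-C]{varnai}. The unicycle must come within $r_g$ of a goal $z_g$ by time $10$, and must avoid a disc with center $z_o$ and radius $r_o<L$, where $L=|z_g-z_o|$. We encode this by
\[
h_1=\varrho(t)^2-|z-z_g|^2,\qquad h_2=|z-z_o|^2-r_o^2,
\]
where $\varrho$ is smooth and positive and $\varrho(10)\le r_g$. Both margins vanish with opposite gradients only at the point of the obstacle farthest from the goal, and only when $\varrho(t)=L+r_o$. If $\varrho$ stays below this value, Theorem~\ref{th:main} applies to \eqref{eq:unicycle}, however much the two regions of interest overlap.

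For any other $\varrho$, Theorem~\ref{th:domain} applies. Each section of $\Omega$ is open and connected and contains the goal position. From any point of $\Omega$ a path can therefore move quickly to the goal and stay there, so $\cD=\Omega$. In both cases, under nondegenerate noise, the task is completed almost surely from every position with positive margins and every heading. This includes the headings that the added task of \cite{varnai} excludes.

\section{Conclusions}\label{sec:conclusions}

We gave a closed-form memoryless law for conjunctions of smooth robustness specifications under a bracket qualification of any length. It needs no knowledge of the drift, the disturbance or the diffusion. It is safe from every strictly feasible state under nondegenerate white noise, and from almost every such state for open-loop disturbances otherwise. For bracket-generating systems with nondegenerate noise, an open constraint with bounded sections can be met almost surely exactly when some continuous path meets it. The least input growth needed for these guarantees, and the best success probability under saturation or sampling, remain open.

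\end{document}
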